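\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{On multisplittings of non-Hermitian positive definite matrices:
a counterexample and a short proof of a sharp criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Luo and Zhu [arXiv:1410.3197, Theorem 3.16] assert that a
multisplitting iteration with scalar weights for a positive definite matrix
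$A$ converges whenever the splittings $A=M_k-N_k$ are $P$-regular with $N_k$
Hermitian. This assertion is false, so it cannot be proved at full strength.
In this note: i) We give a real $2\times2$ counterexample. ii) We determine
the matrices for which the assertion holds for all such complex
multisplittings. If $A=H+\ii K$ with $H,K$ Hermitian, and $\sigma_-,\sigma_+$
are the extreme eigenvalues of $H^{-1}K$, the condition is
$\sigma_-\sigma_+\ge-1/2$. The convergence proof uses one eigenvector and the
convexity of one quadratic form. iii) We show that the parallel PSS method of
the same paper can also diverge, and prove that it converges under either of
two additional hypotheses.
\end{abstract}

\noindent\textbf{Key words.} Multisplitting, non-Hermitian positive definite
matrix, $P$-regular splitting, parallel PSS method, convergence.

\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 15A42.

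\section{Introduction}

Consider the linear system
\begin{equation}\label{system}
Ax=b,\qquad A\in\C^{n\times n},\quad b,x\in\C^n,
\end{equation}
in which $A$ is \emph{positive definite}, meaning that $\re x^*Ax>0$ for all
$x\ne0$. The matrix need not be Hermitian. Discrete convection-diffusion
equations are a standard source of such systems.

The multisplitting method of O'Leary and White \cite{OW} runs several
splittings in parallel and averages their results. A \emph{multisplitting}
$(M_k,N_k,E_k)_{k=1}^m$ of $A$ consists of splittings $A=M_k-N_k$ with $M_k$
nonsingular, and of nonnegative diagonal matrices $E_k$ whose sum is $I$.
Throughout this note, as in the results of \cite{ZLZ} under discussion, the
weights are scalar:
\[
E_k=\beta_kI,\qquad \beta_k\ge0,\qquad \textstyle\sum_k\beta_k=1 .
\]

\begin{algorithm}\label{alg1}
Choose $x^{(0)}$. For $j=0,1,2,\dots$, solve
\[
M_ky_k=N_kx^{(j)}+b,\qquad k=1,\dots,m,
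\]
and put $x^{(j+1)}=\sum_k\beta_ky_k$.
\end{algorithm}

The iteration matrix is $T=\sum_k\beta_kM_k^{-1}N_k$. A splitting $A=M-N$ is
\emph{$P$-regular} if $M^*+N$ is positive definite. Convergence is known in
the following cases, among others:
\begin{itemize}
\item $A$ is Hermitian positive definite and all the splittings are
$P$-regular \cite{OW}; see \cite{CMP} for nonstationary versions;
\item $A$ is positive definite, $m=1$, and the splitting is $P$-regular with
$N$ Hermitian (Zhang and Benzi \cite{ZB});
\item $A$ is real positive definite and the $M_k$ are sufficiently shifted
triangular parts of $A$ (Hadjidimos and Yeyios \cite{HY}).
\end{itemize}

Zhang, Luo and Zhu \cite{ZLZ} also propose a parallel form of the
positive-definite and skew-Hermitian splitting (PSS) method of Bai, Golub, Lu
and Yin \cite{BGLY}. It starts from decompositions $A=P_k+S_k$ with $S_k$
skew-Hermitian, and from parameters $\alpha_k>0$.

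\begin{algorithm}[Parallel PSS method]\label{alg2}
Choose $x^{(0)}$. For $j=0,1,2,\dots$, solve
\[
\begin{aligned}
(\alpha_kI+P_k)w_k&=(\alpha_kI-S_k)x^{(j)}+b,\\
(\alpha_kI+S_k)y_k&=(\alpha_kI-P_k)w_k+b,
\end{aligned}
\qquad k=1,\dots,m,
\]
and put $x^{(j+1)}=\sum_k\beta_ky_k$.
\end{algorithm}

Here the iteration matrix is $L=\sum_k\beta_kL_k$, where
\begin{equation}\label{Lk}
L_k=(\alpha_kI+S_k)^{-1}(\alpha_kI-P_k)(\alpha_kI+P_k)^{-1}(\alpha_kI-S_k).
\end{equation}
The \emph{relaxed} version of either algorithm uses the update
$x^{(j+1)}=(1-\omega)x^{(j)}+\omega\sum_k\beta_ky_k$.

We take the main theorem of \cite{ZLZ} to be its Theorem 3.16, for which that
paper develops a theory of extended $H$-matrices. It would extend the result
of Zhang and Benzi to every $m$:
\begin{quote}
\textbf{Assertion.} If $A$ is positive definite and each splitting
$A=M_k-N_k$ is $P$-regular with $N_k$ Hermitian, then Algorithm \ref{alg1}
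converges.
\end{quote}
\emph{The Assertion is false} (Example \ref{ex1}), so we cannot supply a
simpler proof of it as stated. What we prove is that it holds for a given
$A=H+\ii K$ exactly when $\sigma_-\sigma_+\ge-1/2$, where $\sigma_\pm$ are the
extreme eigenvalues of $H^{-1}K$ and complex $N_k$ are allowed, as in
\cite{ZLZ}. This is a consequence of Theorem \ref{main}, which also gives, for
every positive definite $A$, a lower bound on the Hermitian matrices $N_k$
that restores convergence. We know of no earlier correction of the Assertion.

The proof needs no block matrices and no earlier convergence theorem. Its two
ingredients are old. Testing a splitting on an eigenvector is a classical way
to prove the Householder--John theorem on $P$-regular splittings. The
convexity step is the one behind the variational description of parallel sums
\cite{AD}; related inequalities for harmonic means of non-Hermitian positive
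definite matrices appear in \cite{RMF}. The point here is to apply convexity
to a quadratic form that depends on the eigenvector.

Section 2 fixes notation and records two standard facts. Section 3 treats
Algorithm \ref{alg1} and its relaxed version, including the convergence
theorems of \cite{ZLZ} that are correct. Section 4 treats Algorithm
\ref{alg2}, and Section 5 concludes.

\section{Notation and preliminaries}

For Hermitian $X$ and $Y$, we write $X\succ Y$ (respectively $X\succeq Y$) if
$X-Y$ is positive definite (respectively semidefinite). The spectral radius is
denoted by $\rho$. A method \emph{converges} if its iterates tend to the
solution of (\ref{system}) from every starting vector. Equivalently, its
iteration matrix has spectral radius less than $1$.

For positive definite $A$, put
\[
H=\frac{A+A^*}{2}\succ0,\qquad K=\frac{A-A^*}{2\ii},\qquad A=H+\ii K .
\]
Let $\sigma_-$ and $\sigma_+$ be the least and the greatest eigenvalue of
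$H^{-1}K$, which is similar to the Hermitian matrix $H^{-1/2}KH^{-1/2}$. Then
\begin{equation}\label{rayleigh}
\sigma_-\le y^*Ky\le\sigma_+\qquad\text{whenever } y^*Hy=1 .
\end{equation}

\begin{definition}
For $\gamma>1/2$, let $\mathcal C_\gamma(A)$ be the class of multisplittings
of $A$, with any number of splittings and any scalar weights, such that
\[
N_k=N_k^*\quad\text{and}\quad H+N_k\succeq\gamma H\qquad\text{for all }k .
\]
\end{definition}

If $N_k$ is Hermitian, the Hermitian parts of $M_k$ and $M_k^*+N_k$ are
$H+N_k$ and $H+2N_k$. So the splitting is $P$-regular exactly when
$H+N_k\succ\frac12H$. Since $m$ is finite, the multisplittings in the
Assertion are precisely those that lie in $\mathcal C_\gamma(A)$ for some
$\gamma>1/2$. The class $\mathcal C_1(A)$ is the one with all $N_k\succeq0$.

\begin{lemma}\label{convex}
If $Q\succeq0$ and $z=\sum_k\beta_kz_k$, then
$\sum_k\beta_kz_k^*Qz_k\ge z^*Qz$.
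\end{lemma}

\begin{proof}
The two sides differ by $\sum_k\beta_k(z_k-z)^*Q(z_k-z)$.
\end{proof}

\begin{lemma}\label{norm}
If one norm on $\C^n$ satisfies $\|X_kx\|<\|x\|$ for all $k$ and all $x\ne0$,
then $\rho(\sum_k\beta_kX_k)<1$.
\end{lemma}

\begin{proof}
An eigenpair $(\lambda,x)$ satisfies
$|\lambda|\,\|x\|\le\sum_k\beta_k\|X_kx\|<\|x\|$.
\end{proof}

\section{Convergence of the stationary multisplitting method}

We begin with Theorems 3.1 and 3.4 of \cite{ZLZ}, which are correct. In each
case all the splittings contract one norm. For (ii) and (iii) this is also the
argument of \cite{ZLZ}; condition (iii) goes back to Ortega and Plemmons
\cite{OP}.

\begin{theorem}[\cite{ZLZ}]\label{true}
Let $A$ be nonsingular. Algorithm \ref{alg1} converges under any one of the
following conditions:
\begin{itemize}
\item[\rm(i)] $M_k^*M_k\succ N_k^*N_k$ for all $k$;
\item[\rm(ii)] $\|M_k^{-1}N_k\|_2<1$ for all $k$;
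\item[\rm(iii)] $A$ and all the matrices $M_k^*(A^{-1})^*A+N_k$ are positive
definite.
\end{itemize}
\end{theorem}

\begin{proof}
We apply Lemma \ref{norm} to $T_k=M_k^{-1}N_k$. For $x\ne0$ put
$z=M_k^{-1}Ax\ne0$, so that $T_kx=x-z$. Under (i), use the norm $\|Ax\|_2$:
\[
\|AT_kx\|_2=\|N_kz\|_2<\|M_kz\|_2=\|Ax\|_2 .
\]
Under (ii), use the Euclidean norm. Under (iii), use the norm $(x^*Hx)^{1/2}$
and take real parts in
\[
x^*Ax-(x-z)^*A(x-z)=z^*\bigl(M_k^*(A^{-1})^*A+N_k\bigr)z .\qedhere
\]
\end{proof}

Under the hypotheses of the Assertion, each splitting converges by \cite{ZB},
but their average need not.

\begin{example}\label{ex1}
Take $\beta_1=\beta_2=1/2$, $M_k=A+N_k$, and
\[
A=\begin{pmatrix}1&3\\-3&1\end{pmatrix},\qquad
N_1=\begin{pmatrix}20&0\\0&0\end{pmatrix},\qquad
N_2=\begin{pmatrix}0&0\\0&20\end{pmatrix}.
\]
Here $H=I$ and $N_k\succeq0$, so $A$ is positive definite and both splittings
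are $P$-regular. Both $M_k$ have determinant $30$, and
\[
M_1^{-1}N_1=\frac23\begin{pmatrix}1&0\\3&0\end{pmatrix},\qquad
M_2^{-1}N_2=\frac23\begin{pmatrix}0&-3\\0&1\end{pmatrix},\qquad
T=\frac13\begin{pmatrix}1&-3\\3&1\end{pmatrix}.
\]
The eigenvalues of $T$ are $\frac13\pm\ii$, so $\rho(T)=\sqrt{10}/3>1$. This
refutes Theorem 3.16 and Corollary 3.17 of \cite{ZLZ}.
\end{example}

\begin{remark}
The proof in \cite{ZLZ} breaks down at its Lemma 3.12. A \emph{generalized
$M$-matrix} is a matrix $[Z_{jl}]$ of Hermitian blocks with $Z_{jj}\succ0$,
with $Z_{jl}\preceq0$ for $j\ne l$, and with $\sum_lu_lZ_{jl}\succ0$ for all
$j$ and some positive vector $u$. That lemma states that, for every such $Z$,
the matrix $X=EZF+FZ^*E$ is again of this kind for some $E=\diag(e_jI)$ and
$F=\diag(f_jI)$ with $e_j,f_j>0$. With $N_1,N_2$ from Example \ref{ex1}, let
\[
Z=\begin{pmatrix}I+\frac12N_1&-\frac12N_1\\[2pt]
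-\frac12N_2&I+\frac12N_2\end{pmatrix}.
\]
This is a generalized $M$-matrix, with $u=(1,1)$. The blocks of $X$ are
\begin{gather*}
X_{11}=2e_1f_1\diag(11,1),\qquad X_{22}=2e_2f_2\diag(1,11),\\
X_{12}=X_{21}=-10\diag(e_1f_2,e_2f_1).
\end{gather*}
For a positive vector $v$, the condition $v_1X_{11}+v_2X_{12}\succ0$ forces
$e_1v_1>5e_2v_2$, and $v_1X_{21}+v_2X_{22}\succ0$ forces $e_2v_2>5e_1v_1$.
These are incompatible.
\end{remark}

We now prove the statement that replaces the Assertion.

\begin{theorem}\label{main}
Let $A\in\C^{n\times n}$ be positive definite and let $\gamma>1/2$. Algorithm
\ref{alg1} converges for every multisplitting in $\mathcal C_\gamma(A)$ if and
only if
\begin{equation}\label{cond}
\gamma+\sigma_-\sigma_+\ge0 .
\end{equation}
If {\rm(\ref{cond})} fails, then $\mathcal C_\gamma(A)$ contains a
multisplitting with $m=2$ for which $T$ has an eigenvalue of real part greater
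than $1$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $Tx=(1-\mu)x$ with $x^*Hx=1$. Put $\sigma=x^*Kx$ and
$z_k=M_k^{-1}Ax\ne0$. Since $I-T=\sum_k\beta_kM_k^{-1}A$, we have
$\sum_k\beta_kz_k=\mu x$. Hence
\begin{equation}\label{identity}
\bar\mu\,(1+\ii\sigma)=\sum_k\beta_kz_k^*Ax
=\sum_k\beta_kz_k^*(H+N_k+\ii K)z_k .
\end{equation}
The right side has positive real part, so $\mu\ne0$.

The matrix $Q=\gamma H+\sigma K$ is positive semidefinite. Indeed, if
$y^*Hy=1$, then $\sigma$ and $y^*Ky$ both lie in $[\sigma_-,\sigma_+]$ by
(\ref{rayleigh}), so their product is at least
$\min\{0,\sigma_-\sigma_+\}\ge-\gamma$.

Multiply (\ref{identity}) by $1-\ii\sigma$, take real parts, and apply Lemma
\ref{convex}:
\begin{equation}\label{key}
\begin{aligned}
(1+\sigma^2)\re\mu&=\sum_k\beta_kz_k^*(H+N_k+\sigma K)z_k\\
&\ge\sum_k\beta_kz_k^*Qz_k\ \ge\ |\mu|^2x^*Qx=(\gamma+\sigma^2)|\mu|^2 .
\end{aligned}
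\end{equation}
As $\gamma>1/2$, this gives $2\re\mu>|\mu|^2$, that is, $|1-\mu|<1$.

\emph{Necessity.} Suppose that $\gamma+\sigma_-\sigma_+<0$. Then
$\sigma_-<0<\sigma_+$ and $n\ge2$. For nonsingular $C$, replacing $A,M_k,N_k$
by $C^*AC,C^*M_kC,C^*N_kC$ preserves $\sigma_\pm$ and the conditions that
define $\mathcal C_\gamma$, and it replaces $T$ by $C^{-1}TC$. We may
therefore assume that $H=I$ and $K=\diag(\sigma_+,\sigma_-,\dots)$.

Let $e_1,e_2$ be the first two coordinate vectors. For $t>0$ put
$u_\pm=t^2e_1\pm te_2$, and give weight $1/2$ to each of the splittings with
\[
N_\pm=(\gamma-1)I+u_\pm u_\pm^* .
\]
This multisplitting lies in $\mathcal C_\gamma(A)$. With
$p=\gamma+\ii\sigma_+$ and $q=\gamma+\ii\sigma_-$, the positive definite
matrices $M_\pm=A+N_\pm$ are block diagonal with leading blocks
\[
\begin{pmatrix}p+t^4&\pm t^3\\ \pm t^3&q+t^2\end{pmatrix},
\qquad\text{of determinant}\quad \delta=p(q+t^2)+qt^4 .
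\]
Thus $M_\pm^{-1}e_1=\bigl((q+t^2)e_1\mp t^3e_2\bigr)/\delta$. The $e_2$ terms
cancel in the average, so
\[
(I-T)e_1=\mu e_1,\qquad \mu=\frac{(1+\ii\sigma_+)(q+t^2)}{\delta}.
\]
As $t\to\infty$,
\[
t^2\re\mu\ \longrightarrow\ \re\frac{1+\ii\sigma_+}{q}
=\frac{\gamma+\sigma_-\sigma_+}{|q|^2}<0 .
\]
For large $t$, the eigenvalue $1-\mu$ of $T$ has real part greater than $1$.
\end{proof}

The exact ranges of validity of Theorem 3.16 and Corollary 3.17 of \cite{ZLZ}
follow.

\begin{corollary}\label{cor}
Let $A\in\C^{n\times n}$ be positive definite.
\begin{itemize}
\item[\rm(i)] Algorithm \ref{alg1} converges for every multisplitting whose
splittings are $P$-regular with $N_k$ Hermitian if and only if
$\sigma_-\sigma_+\ge-1/2$.
\item[\rm(ii)] It converges for every multisplitting with all $N_k\succeq0$ if
and only if $\sigma_-\sigma_+\ge-1$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{main} to every $\gamma>1/2$. For (ii), take
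$\gamma=1$.
\end{proof}

\begin{remark}
The condition in (i) holds if $\|H^{-1/2}KH^{-1/2}\|_2\le1/\sqrt2$. It also
holds if $K$ is semidefinite, however large $K$ is. For an arbitrary positive
definite $A$, Theorem \ref{main} gives convergence whenever
\[
N_k\succeq\max\{0,\,-1-\sigma_-\sigma_+\}\,H\qquad\text{for all }k .
\]
The necessity proof may produce complex $N_k$ from a real $A$, so we do not
claim that the thresholds are sharp among real multisplittings.
\end{remark}

\begin{remark}
Condition (\ref{cond}) enters the sufficiency proof only through Lemma
\ref{convex}. When $m=1$, that lemma is an equality for every Hermitian $Q$.
The same lines therefore prove the theorem of Zhang and Benzi \cite{ZB} for
every positive definite $A$, and they show which step fails when $m\ge2$.
\end{remark}

We turn to the relaxed method.

\begin{theorem}\label{relaxed}
The relaxed version of Algorithm \ref{alg1} has the following properties.
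\begin{itemize}
\item[\rm(i)] Under the hypotheses of Theorem \ref{true}, it converges for
$0<\omega<2/(1+\rho(T))$.
\item[\rm(ii)] If $A$ is positive definite, $\gamma>1/2$ and
{\rm(\ref{cond})} holds, then for every multisplitting in
$\mathcal C_\gamma(A)$ it converges for
\[
0<\omega<\max\Bigl\{\frac{2}{1+\rho(T)},\ 2\min\{\gamma,1\}\Bigr\}.
\]
\item[\rm(iii)] If $A$ is positive definite, $\gamma>1/2$ and
{\rm(\ref{cond})} fails, then some multisplitting in $\mathcal C_\gamma(A)$
makes it diverge for every $\omega>0$.
\end{itemize}
\end{theorem}

\begin{proof}
The iteration matrix is $T_\omega=(1-\omega)I+\omega T$. If $\rho(T)<1$ and
$0<\omega<2/(1+\rho(T))$, then
\begin{equation}\label{relax}
\rho(T_\omega)\le|1-\omega|+\omega\rho(T)<1 .
\end{equation}
This proves (i) and the first range in (ii). The eigenvalues of $T_\omega$ are
the numbers $1-\omega\mu$, where $\mu$ is an eigenvalue of $I-T$. In case
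(ii), (\ref{key}) gives $\re\mu\ge\min\{\gamma,1\}|\mu|^2>0$, so
$|1-\omega\mu|<1$ for $0<\omega<2\min\{\gamma,1\}$. In case (iii), Theorem
\ref{main} supplies a multisplitting with some $\re\mu<0$, and then
$|1-\omega\mu|>1$ for every $\omega>0$.
\end{proof}

Thus Theorems 3.18 and 3.19(i) of \cite{ZLZ} are correct. Parts (ii) and (iii)
of its Theorem 3.19 hold for a given $A$ exactly under the respective
conditions of Corollary \ref{cor}.

\section{Convergence of the parallel PSS method}

Theorem 4.2 of \cite{ZLZ} asserts that Algorithm \ref{alg2} converges for every
positive definite $A$. Its proof uses the inequality $\|L_k\|_2<1$. Although
$\rho(L_k)<1$ by \cite{BGLY}, the norm inequality can fail, and so can the
theorem.

\begin{example}\label{ex2}
Let $A$ be as in Example \ref{ex1}, and take
\[
\alpha_1=\alpha_2=1,\quad \beta_1=\beta_2=\tfrac12,\quad
S_1=\diag(5\ii,0),\quad S_2=\diag(0,5\ii).
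\]
In the notation of \cite[(1.8)]{ZLZ}, this is the choice $N_k=S_k/2$. With
$d=63+55\ii$, formula (\ref{Lk}) gives
\[
L_1=\frac1d\begin{pmatrix}41+55\ii&-6\\156&-9-45\ii\end{pmatrix},\qquad
L_2=\frac1d\begin{pmatrix}-9-45\ii&-156\\6&41+55\ii\end{pmatrix},
\]
and therefore
\[
L=\frac1d\begin{pmatrix}16+5\ii&-81\\81&16+5\ii\end{pmatrix}.
\]
The eigenvalue $(16+86\ii)/d$ of $L$ has squared modulus $7652/6994>1$.
\end{example}

Either of the following additional hypotheses provides a common norm. We do
not claim that they are necessary for convergence.

\begin{theorem}\label{pss}
Let $A$ be positive definite, let $\alpha_k>0$, and put
$D_k=\alpha_k^2I-S_k^2\succ0$. Suppose that one of the following holds:
\begin{itemize}
\item[\rm(i)] every $D_k$ is a scalar multiple of $D_1$;
\item[\rm(ii)] every $A^{-1}D_k$ is positive definite.
\end{itemize}
Then Algorithm \ref{alg2} converges, and so does its relaxed version for
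$0<\omega<2/(1+\rho(L))$.
\end{theorem}

\begin{proof}
By Lemma \ref{norm} and the estimate (\ref{relax}) applied to $L$, it is enough
to find a norm that all the $L_k$ contract. Fix $k$ and $x\ne0$, and omit the
index $k$ from $\alpha,P,S,D$.

(i) We use the Cayley transform estimate of \cite{BGLY}. For $w\ne0$,
\[
\|(\alpha I+P)w\|_2^2-\|(\alpha I-P)w\|_2^2=4\alpha\,w^*Hw>0 .
\]
Taking $w=(\alpha I+P)^{-1}(\alpha I-S)x$ gives
$\|(\alpha I+S)L_kx\|_2<\|(\alpha I-S)x\|_2$. Since
$\|(\alpha I\pm S)y\|_2^2=y^*Dy$, the matrix $L_k$ contracts the norm
$(x^*D_kx)^{1/2}$. By hypothesis, this is a multiple of $(x^*D_1x)^{1/2}$.

(ii) Put $z=x-L_kx$. The identity
$(\alpha I+P)(\alpha I+S)-(\alpha I-P)(\alpha I-S)=2\alpha A$ gives
\[
2\alpha Ax=(\alpha I+P)(\alpha I+S)z=A(\alpha I+S)z+Dz .
\]
Hence $z\ne0$ and $2\alpha x=(\alpha I+S+A^{-1}D)z$. Consequently
\[
\|x\|_2^2-\|L_kx\|_2^2=2\re z^*x-\|z\|_2^2
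=\alpha^{-1}\re z^*A^{-1}Dz>0 .\qedhere
\]
\end{proof}

\begin{remark}
Condition (i) holds, for instance, if $S_k=\pm\alpha_kS$ for one skew-Hermitian
matrix $S$. Since $A^{-1}$ is positive definite, condition (ii) holds for any
fixed $S_1,\dots,S_m$ once all the $\alpha_k$ are large enough.
\end{remark}

\section{Conclusions}

The main theorem of \cite{ZLZ} is false as stated. For a given positive
definite $A$, it holds for all complex multisplittings with scalar weights
exactly when $\sigma_-\sigma_+\ge-1/2$. In that range the single estimate
(\ref{key}) proves convergence, in place of the theory of extended
$H$-matrices. The parallel PSS method also needs an additional hypothesis, and
Theorem \ref{pss} gives two sufficient ones.

\end{document}
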